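# Tensor Graphical Model with a Low-Rank Mean: Statistical and Computational Limits of One Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2020) showed that the precision matrices of a tensor normal distribution of order $K\ge3$ can be estimated from one observation. Their estimator takes the mean to be zero. Their edge test subtracts the sample mean, and so requires two observations. We determine how far one observation can go when the mean is an unknown tensor of rank $r$. Let each mode have dimension $p$, and put $N=p^{K-1}$. There are two main results. (i) The minimax rate for a partial correlation is $N^{-1/2}+rp/N$ for $K\ge4$. For $K=3$ the second term improves by a factor of order exactly $\log^2(er)$. The zero-mean rate therefore survives if and only if $r=O(p^{(K-3)/2})$. (ii) A polynomial-time estimator attains the rate $r/\sqrt N$ for $r$ up to a small multiple of $p^{\lfloor (K-1)/2\rfloor}$. For $K\ge4$, an average-case reduction shows that improving this rate by any power of $p$ in polynomial time would refute the tensor PCA conjecture. All lower bounds hold for a graph with at most one edge and with the covariances of the other modes known.

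## 1 Introduction

A tensor graphical model assigns a sparse precision matrix to each mode of a data array. Every fiber along a mode carries information about the graph of that mode, so an array of order $K$ and side $p$ behaves like a sample of size $N=p^{K-1}$. Lyu et al. (2020) made this precise for their Tlasso algorithm and concluded that one tensor suffices for consistent estimation when $K\ge3$. This matters because many arrays, such as a table of clicks indexed by user, item and time, are observed only once.

Their conclusion concerns centered data. Given two observations, one can remove an arbitrary mean by subtraction, and their test statistic is built from residuals centered in this way. Given one observation, the mean has to be modeled, and the usual model for the mean of an array is low rank. We ask whether this assumption can take the place of the second observation.

Our first result answers the question statistically. If the mean has rank at most $r\le cp^{K-2}$, the minimax error for a partial correlation has order

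$$
\psi_K=\begin{cases}\dfrac1p+\dfrac{r}{p\log^2(er)},&K=3,\\[3mm]\dfrac1{\sqrt N}+\dfrac{rp}{N},&K\ge4.\end{cases}\tag{1.1}
$$

The mean may have any magnitude and need not be incoherent, and the covariances of all modes are unknown. For $K=2$, a mean of rank one already rules out uniformly consistent estimation of an edge.

Our second result shows that, for $K\ge4$, efficient procedures tolerate a much smaller rank. We give a polynomial-time estimator with error $r/\sqrt N$, and we prove that this rate is optimal up to a factor $p^{o(1)}$ if tensor PCA is hard. For example, take $K=4$ and $r=\sqrt p$. The minimax error is $p^{-3/2}$, as if the mean were known, whereas the best polynomial-time error is $p^{-1+o(1)}$. A second observation removes this gap.

Both lower bounds come from one construction. The mean is a sum of a Poisson number of weak rank-one spikes. Part of their energy is gradually moved into the noise, where it creates an edge. An exact identity expresses the resulting change in distribution through a model with a single spike. Bounding this model in $L^2$ gives the statistical result. Amplifying it by random projections gives the computational one.

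### 1.1 Related Work and Contribution

The sharpest nonasymptotic results for tensor normal covariances are due to Franks et al. (2026) and He and Cheng (2026). Like Lyu et al. (2020), they assume a zero mean. For an unreplicated matrix, Allen and Tibshirani (2012) and Hornstein et al. (2019) estimate the mean and covariance jointly when the mean follows a known linear design. A low-rank mean has no known design, and its components may be too weak to locate. We know of no earlier minimax rate or computational lower bound for mode graphs in this setting.

The problem contains that of estimating a noise level in the presence of a structured signal. For low-rank matrices, estimators were proposed by Gavish and Donoho (2014) and Azadkia (2018), among others. The closest sharp results we know concern sparse vectors (Cai and Jin, 2010; Comminges et al., 2021), where Gaussian noise allows a gain of one logarithm. Here the gain is a squared logarithm for $K=3$, and there is no gain for $K\ge4$.

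Several of our tools have established sources. Moment-matching priors go back to Lepski et al. (1999), and Wu and Yang (2019) combine them with Poisson sampling and Chebyshev polynomials. The equation fitted by our estimator for $K=3$ is that of Dozier and Silverstein (2007). We pass from covariances to precision entries by the constrained $\ell_1$ method of Cai et al. (2011) and the correction of Janková and van de Geer (2015). Zhang and Kileel (2023) bound the entropy of low-rank tensors. Their bound would cost a logarithm here, so we combine Warren's (1968) theorem with the packing argument of Dudley (1978).

Our reduction uses an idea that Nagda and Raghavendra (2025) developed for planted clique: a small distinguishing advantage carried by high-degree terms can be amplified by a self-reduction. We carry this out for Gaussian tensors with random projections. The Poisson identity is what turns an edge estimator into an advantage of that kind.

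**Notation.** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the spectral, Frobenius and entrywise maximum norms. The letters $Z,Z',\mathcal Z$ denote independent arrays of standard normal variables. Tensors are identified with vectors when convenient. Throughout, $q=K-1$ and $N=p^q$. Positive constants $c,C$ depend only on $K$ and on the constants $\kappa,d$ of §2.2, and may change between occurrences. The dimension $p$ always exceeds such a constant.

**Organization.** §2 describes the model and the estimators. §3 gives the minimax rate, §4 treats polynomial time, and §5 lists what remains open. All proofs are in the supplement.

## 2 Tensor Graphical Model with a Low-Rank Mean

### 2.1 Preliminary

A tensor has rank at most $r$ if it is a sum of $r$ outer products of vectors. This is the CP rank. The matrix $\mathcal T_{(k)}$ has the mode-$k$ fibers of $\mathcal T$ as its columns. For $v\in\mathbb R^p$, define the slice

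$$
\mathcal T[v]=\sum_{i=1}^p v_i\,\mathcal T_{i,:,\dots,:}.
$$

It has order $q$, and its rank is at most that of $\mathcal T$.

### 2.2 Statistical Model

We observe one tensor of order $K$ and side $p$,

$$
\mathcal T=\mathcal M+\mathcal E,\qquad \operatorname{vec}(\mathcal E)\sim \mathrm N(0,\Sigma_K\otimes\cdots\otimes\Sigma_1).
$$

By symmetry we consider the first mode. Put $\Omega_1=\Sigma_1^{-1}$. The targets are the partial correlations

$$
\rho_{ij}=-[\Omega_1]_{ij}\big/\sqrt{[\Omega_1]_{ii}[\Omega_1]_{jj}},\qquad i\ne j,
$$

which do not depend on how the factors are scaled. Fix $\kappa\ge2$ and $d\ge2$.

**Condition 2.1 (Covariance).** The eigenvalues of each $\Sigma_k$ lie in $[1/\kappa,\kappa]$. Each row of $\Omega_1$ has at most $d$ nonzero entries.

**Condition 2.2 (Mean).** The tensor $\mathcal M$ has rank at most $r$.

Let $\Theta(r)$ be the set of parameters satisfying both conditions. The risk of an estimator $\hat\rho$ is

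$$
R(\hat\rho,r)=\sup_{\Theta(r)}\ \max_{i\ne j}\ \{\mathbb E(\hat\rho_{ij}-\rho_{ij})^2\}^{1/2}.
$$

### 2.3 Estimation

Rescale the factors so that $\operatorname{tr}\Sigma_k=p$ for $k\ge2$, absorbing the scale into $\Sigma_1$. All eigenvalues then lie in $[1/C,C]$. The noise $\mathcal E[v]$ has covariance $s_v\,\Sigma_K\otimes\cdots\otimes\Sigma_2$, where $s_v=v^\top\Sigma_1v$. The matrix $\Sigma_1$ is determined by the values of $s_v$ on

$$
\mathcal V=\{e_i\}\cup\{e_i+e_j:i<j\}.
$$

We use three estimators of these values, each up to a factor common to all $v$.

**(A) Residual estimator.** Set
$$\hat s_v=N^{-1}\inf\{\|\mathcal T[v]-A\|_F^2:\operatorname{rank}A\le r\}.$$

**(B) Spectral fit, for $K=3$.** Let $\hat{\mathcal M}$ be a point nearest to $\mathcal T$ in the closure of the tensors of rank at most $r$. For $k=2,3$, put
$$\hat S_k=p^{-2}(\mathcal T-\hat{\mathcal M})_{(k)}(\mathcal T-\hat{\mathcal M})_{(k)}^\top .$$
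For a $p\times p$ matrix $X$ with singular values $\sigma_i$, define

$$
g_X(y)=\frac1p\sum_{i=1}^p\frac{y}{y^2+\sigma_i^2/p}.
$$

Let $\hat g=g_X$ with $X=\hat S_2^{-1/2}\mathcal T[v]\hat S_3^{-1/2}$. Put $\tau=\operatorname{tr}(\Sigma_1)/p$, and fix a constant $y_0$ such that $s_v/\tau^2\le y_0^2/2$ for all $v\in\mathcal V$ and all parameters. Let $(\hat s_v,\hat A)$ minimize

$$
\sup_{y_0\le y\le3y_0}\big|\hat g(y)-g_A\big(y+s\hat g(y)\big)\big|\tag{2.1}
$$

to within $1/p$, over $s\in[0,y_0^2/2]$ and $p\times p$ matrices $A$ of rank at most $r$. If some $\hat S_k$ is singular, set $\hat s_v=0$.

**(C) Trimmed estimator.** Unfold $\mathcal T[v]$ into a matrix with $p^{\lfloor q/2\rfloor}$ rows and $b=p^{\lceil q/2\rceil}$ columns. Let $Y_v$ consist of its first $a=\lfloor c_0p^{\lfloor q/2\rfloor}\rfloor$ rows, where $c_0$ is a small constant. Let $\nu_1\ge\dots\ge\nu_a$ be the logarithms of the eigenvalues of $(Y_{e_1}Y_{e_1}^\top)^{-1}Y_vY_v^\top$. Set

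$$
\hat s_v=\exp\Big(\frac1{a-2r}\sum_{i=r+1}^{a-r}\nu_i\Big).
$$

Comparing two slices cancels their common row covariance. Estimator (C) therefore needs no estimate of the mean or of the other modes.

**Algorithm 1** (Partial correlations from slice variances)

1. **Input:** the values $\hat s_v$, $v\in\mathcal V$, and a tuning parameter $\Lambda$.
2. Set $\hat S_{ii}=\hat s_{e_i}$ and $\hat S_{ij}=(\hat s_{e_i+e_j}-\hat s_{e_i}-\hat s_{e_j})/2$.
3. Let $\hat\omega_i$ minimize $\|w\|_1$ subject to $\|\hat Sw-e_i\|_\infty\le\Lambda$. Set $\hat\omega_i=0$ if this is infeasible.
4. Set $\hat\Omega_{ij}=e_j^\top\hat\omega_i+e_i^\top\hat\omega_j-\hat\omega_i^\top\hat S\hat\omega_j$.
5. **Output:** $\hat\rho_{ij}=-\hat\Omega_{ij}/(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}$, truncated to $[-1,1]$. Output $0$ if either diagonal entry is not positive.

## 3 Theory of Minimax Estimation

### 3.1 Lower Bound

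**Theorem 3.1.** Let $K\ge3$ and $1\le r\le p^{K-2}$. Every estimator satisfies
$$R(\hat\rho,r)\ge c\,\psi_K .$$
For every test of $\rho_{12}=0$ against $\rho_{12}\ge c\psi_K$, the two worst-case error probabilities over $\Theta(r)$ sum to at least $0.9$. For $K=2$, every estimator satisfies $R(\hat\rho,1)\ge1/6$.

In the proof, $\Sigma_2=\dots=\Sigma_K=I$ and the first graph has at most one edge, in a known position. Stronger sparsity, an irrepresentability condition, or knowledge of the other modes therefore cannot improve the bound.

### 3.2 Upper Bound

**Theorem 3.2.** Let $K\ge3$ and $1\le r\le cp^{K-2}$. Run Algorithm 1 with $\Lambda=C(\psi_K+N^{-1/2}\log p)$, using (A) if $K\ge4$ and (B) if $K=3$. Then
$$R(\hat\rho,r)\le C\psi_K .$$

Together the two theorems establish (1.1). In particular, the precision $N^{-1/2}$ at which the test of Lyu et al. (2020) operates is available from one observation exactly when $r=O(p^{(K-3)/2})$.

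**Remark 3.3.** Order three is exceptional. For $K\ge4$, consistent estimation is possible if and only if $r=o(p^{K-2})$, that is, when the mean of a slice has $o(N)$ parameters. For $K=3$, the error is $O(1/\log^2p)$ even when $r$ is a small multiple of $p$.

**Remark 3.4.** Lemma S.2 also gives $\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le C\Lambda$ with probability at least $1-C/N$. Thresholding thus recovers the graph when all nonzero partial correlations exceed a constant multiple of $\Lambda$ in absolute value. By Theorem 3.1, this signal strength is necessary up to a constant whenever $\psi_K\ge N^{-1/2}\log p$.

## 4 Theory of Polynomial-Time Estimation

Estimators (A) and (B) call for best low-rank approximations of tensors, for which no efficient algorithm is known. This section studies efficient procedures. As is customary for Gaussian models, algorithms may use real arithmetic and draw Gaussian and uniform variables.

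### 4.1 Error of the Trimmed Estimator

**Theorem 4.1.** Let $K\ge3$ and $1\le r\le cp^{\lfloor(K-1)/2\rfloor}$. Algorithm 1 with (C) and $\Lambda=C(r+\log p)/\sqrt N$ runs in polynomial time and satisfies
$$R(\hat\rho,r)\le Cr/\sqrt N .$$

For $K=3$ this is within a factor of order $\log^2(er)$ of the minimax rate. For $K\ge4$ it is slower by a factor of order $\min\{r,p^{(K-3)/2}\}$.

### 4.2 Computational Lower Bound

The next condition is the usual hardness conjecture for detecting a single spike in a tensor of order $q\ge3$.

**Condition 4.2 (Tensor PCA).** Let $u_1,\dots,u_q$ be independent uniform unit vectors in $\mathbb R^P$. For no $\delta>0$ is there a randomized polynomial-time test of
$$X=Z\qquad\text{against}\qquad X=P^{q/4-\delta}\,u_1\otimes\cdots\otimes u_q+Z$$
whose two error probabilities tend to zero as $P\to\infty$.

The spiked model is due to Montanari and Richard (2014). Evidence for the conjecture and its symmetric variant includes low-degree bounds (Kunisky et al., 2019) and reductions from hypergraph planted clique (Zhang and Xia, 2018; Brennan and Bresler, 2020).

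**Theorem 4.3.** Let $K\ge4$ and assume Condition 4.2 for $q=K-1$. Let $r=r(p)\ge1$ be computable in polynomial time, and let $\delta>0$. No randomized polynomial-time estimator satisfies
$$R(\hat\rho,r)\le p^{-\delta}\min\{1,\ r/\sqrt N\}$$
for all large $p$.

Under the conjecture, the rate in Theorem 4.1 thus has the right exponent throughout its range. The zero-mean rate $N^{-1/2}$ is attainable in polynomial time for bounded $r$, and is lost once $r$ grows like any power of $p$. Raising the order $K$ increases the rank that is statistically harmless, but it does not move this computational threshold.

## 5 Discussion

A low-rank assumption replaces a second observation up to rank $p^{(K-3)/2}$ statistically. Under the tensor PCA conjecture, it does so only up to rank $p^{o(1)}$ in polynomial time.

Three questions remain. For even $K$, Theorem 4.1 does not cover ranks between $p^{(K-2)/2}$ and $p^{(K-1)/2}$. For $K=3$, we do not know whether the gain of $\log^2(er)$ is available in polynomial time when the other modes are unknown. Finally, our upper bounds assume equal mode dimensions, bounded degree and a known bound on the rank, and it would be useful to relax each of these.

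---

# Supplementary Material

§S.1 proves the theorems, §S.2 proves the key lemmas, and §S.3 collects auxiliary results.

We say that estimators $(\hat s_v)$ have *accuracy* $\psi$ if, for each parameter in $\Theta(r)$, there is a nonrandom $c_*\in[1/C,C]$ such that

$$
\mathbb P\big\{|\hat s_v-c_*s_v|>C(\psi+t/\sqrt N)\big\}\le Ce^{-t}\qquad(v\in\mathcal V,\ 1\le t\le\sqrt p).\tag{S.1}
$$

## S.1 Proof of Main Theorems

**Proof of Theorem 3.1.** We embed a noise-level problem in one slice and then apply Lemma S.1.

*Embedding.* Put $v_0=(e_1+e_2)/\sqrt2$. For a tensor $Y$ of order $q$, define

$$
\mathcal T(Y)=\mathcal Z+v_0\otimes(Y-\mathcal Z[v_0]).\tag{S.2}
$$

Suppose $Y=M+\sqrt{1+\epsilon}\,Z$ with $\operatorname{rank}M\le r$ and $0\le\epsilon\le1$. Then $\mathcal T(Y)$ follows the model with mean $v_0\otimes M$, with $\Sigma_1=I+\epsilon v_0v_0^\top$, and with all other factors equal to $I$. This parameter lies in $\Theta(r)$ and has $\rho_{12}=\epsilon/(2+\epsilon)\ge\epsilon/3$.

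For $K=2$, the choices $M\sim\mathrm N(0,I)$, $\epsilon=0$ and $M=0$, $\epsilon=1$ give the same law of $Y$. They have $\rho_{12}=0$ and $\rho_{12}=1/3$, which proves the last assertion.

Now let $K\ge3$. By Chebyshev's inequality, an estimator with risk at most $\epsilon/60$ gives a test $1\{\hat\rho_{12}>\epsilon/6\}$ of $\rho_{12}=0$ against $\rho_{12}\ge\epsilon/3$ whose errors are each at most $0.01$. It therefore suffices to prove the testing bound, separately for each of the two terms of $\psi_K$.

*The first term.* Take $M=0$ and $\epsilon=N^{-1/2}/10$. The Kullback–Leibler divergence of $\mathrm N(0,(1+\epsilon)I_N)$ from $\mathrm N(0,I_N)$ is at most $N\epsilon^2/4$. By Pinsker's inequality, their total variation distance is below $0.05$.

*The second term.* Apply Lemma S.1 with $\lambda=r/100$, $B=p/(2e)$ and $U=u_1\otimes\cdots\otimes u_q$, where the $u_k$ are independent uniform unit vectors in $\mathbb R^p$. Then
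$$\epsilon=\frac{rp}{200e\,NL^2}\le1 .$$
By Markov's inequality, the mean has rank above $r$ with probability at most $0.01$ under each of $\mathbb Q_0$ and $\mathbb Q_1$. It remains to choose $L$ so that these two laws are within $0.05$ in total variation.

For even $j$ we have $\mathbb E\langle u_1,u_1'\rangle^j\le\min\{1,j/p\}^{j/2}$. Using $j!\ge(j/e)^j$ in (S.7) gives

$$
\mathbb E\ell(Z)^2\le\sum_{j>2L,\ j\text{ even}}2^{-j}\min\{1,j/p\}^{j(q-2)/2}.
$$

By (S.6), the total variation distance is at most $\lambda\{\mathbb E\ell(Z)^2\}^{1/2}$.

If $q=2$, the sum is at most $4^{-L}$. Taking $L=\lceil\log_2(2r)\rceil$ makes the distance at most $1/200$, and $\epsilon\ge cr/(p\log^2(er))$.

If $q\ge3$, take $L=4q$. The terms with $j\le\sqrt p$ sum to at most $p^{-2q}$, and the remaining terms sum to at most $2^{1-\sqrt p}$. Since $\lambda\le p^{q-1}$, the distance tends to zero. Here $\epsilon\ge crp/N$. ∎

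**Proof of Theorem 3.2.** By Lemma S.2, it suffices to verify (S.1) with $\psi=\psi_K$.

*The case $K\ge4$.* Put $E=\mathcal E[v]$. Let $w$ be the supremum of $\langle E,A\rangle$ over unit tensors $A$ of rank at most $2r$. Every $A$ of rank at most $2r$ satisfies
$$\|E-A\|_F^2\ge\|E\|_F^2-2w\|A\|_F+\|A\|_F^2\ge\|E\|_F^2-w^2 .$$
Since $\mathcal M[v]$ is feasible in (A), it follows that
$$\|E\|_F^2-w^2\le N\hat s_v\le\|E\|_F^2 .$$
Lemma S.7 gives $w^2\le Crp$ with probability at least $1-e^{-p}$. Lemma S.8(b) gives $|\,\|E\|_F^2/N-s_v|\le C\sqrt{t/N}$ with probability at least $1-2e^{-t}$. Thus (S.1) holds with $c_*=1$.

*The case $K=3$.* Take $\tilde S_2,\tilde S_3$ from Lemma S.3 and condition on them. The matrix $\tilde X$ of that lemma then has the form required in Lemma S.4, with
$$A=\tilde S_2^{-1/2}\mathcal M[v]\tilde S_3^{-1/2},\qquad s=s_v/\tau^2 .$$
The map $z\mapsto z-g_A(y+sz)$ is $C$-Lipschitz on $z\ge0$ for $y\ge y_0$. The two lemmas therefore show that, with probability at least $1-Ce^{-t}$, the criterion (2.1) at $(s,A)$ is at most
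$$\eta=C(\sqrt r+\sqrt t)/p .$$
After enlarging $C$, the same holds at $(\hat s_v,\hat A)$. Lemma S.5 gives

$$
|\hat s_v-s_v/\tau^2|\le C\eta+\frac{Cr}{p\log^2\{e+r/(p\eta)\}}.
$$

If $t\le r$, then $r/(p\eta)\ge c\sqrt r$, and the right side is at most $Cr/(p\log^2(er))$. If $t>r$, it is at most $Ct/p$. Thus (S.1) holds with $c_*=\tau^{-2}$. ∎

**Proof of Theorem 4.1.** The algorithm solves polynomially many eigenvalue problems and linear programs. We verify (S.1) with $\psi=r/\sqrt N$ and $c_*=1/s_{e_1}$.

Note that $ab\ge cN$ and $a\ge cp$. We may assume $r\le a/4$. Write
$$Y_v=M_v+\sqrt{s_v}\,\Gamma^{1/2}Z_v\Gamma'^{1/2},$$
where $Z_v$ is a standard Gaussian $a\times b$ matrix. The matrices $\Gamma,\Gamma'$ do not depend on $v$, and $\operatorname{tr}\Gamma'=b$, $\|\Gamma'\|_2\le C$. Put $W_v=Z_v\Gamma'Z_v^\top/b$. By Lemma S.8(c), for small $c_0$ and with probability at least $1-4e^{-a}$,

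$$
\max\{\|W_v-I\|_2,\ \|W_{e_1}-I\|_2\}\le C\sqrt{a/b}\le1/2.\tag{S.3}
$$

Let $\nu_1^0\ge\dots\ge\nu_a^0$ be the values that the $\nu_i$ would take if the mean were removed. They are the logarithms of the eigenvalues of $(s_v/s_{e_1})W_{e_1}^{-1}W_v$. On the event (S.3), $\nu_1^0-\nu_a^0\le C\sqrt{a/b}$.

*Effect of the mean.* A decomposition of $\mathcal M$ into $r$ outer products shows that the columns of $M_v$ and $M_{e_1}$ lie in a common subspace of dimension $r$. On its orthogonal complement, the Rayleigh quotient $\|Y_v^\top x\|^2/\|Y_{e_1}^\top x\|^2$ does not involve the mean. The Courant–Fischer theorem gives
$$\nu^0_{i+r}\le\nu_i\le\nu^0_{i-r}\qquad(r<i\le a-r).$$
Hence $\log\hat s_v$ lies between the averages of the $a-2r$ smallest and the $a-2r$ largest of the $\nu_i^0$. Consequently

$$
\Big|\log\hat s_v-\frac1a\sum_i\nu_i^0\Big|\le\frac{2r}a(\nu_1^0-\nu_a^0)\le\frac{Cr}{\sqrt N}.
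$$

*Effect of the noise.* We have

$$
\frac1a\sum_i\nu_i^0=\log\frac{s_v}{s_{e_1}}+\frac1a\log\det W_v-\frac1a\log\det W_{e_1}.
$$

Put $\phi(x)=2\log\max\{x,1/2\}$, and let $F(Z)$ be the average of $\phi$ over the singular values of $Z\Gamma'^{1/2}/\sqrt b$. On the event (S.3), the last two terms equal $F(Z_v)-F(Z_{e_1})$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $F$ is $C/\sqrt{ab}$-Lipschitz. The variables $F(Z_v)$ and $F(Z_{e_1})$ have the same mean. By Lemma S.8(a), they differ by at most $C\sqrt{t/N}$ with probability at least $1-4e^{-t}$.

Both error terms are bounded, so exponentiating gives (S.1). Lemma S.2 completes the proof. ∎

**Proof of Theorem 4.3.** Suppose such an estimator exists. We construct a test that contradicts Condition 4.2. In this proof constants may depend on $\delta$.

*Step 1: parameters.* Choose $\delta_1\in(0,1/2)$ with $\delta_1(q+4)\le\delta/2$. For an input $X$ of side $P$, set

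$$
\beta=P^{q/4-\delta_1},\quad p=\lceil P^{1-\delta_1}\rceil,\quad B=\frac{\beta^2}4\Big(\frac pP\Big)^q,\quad \lambda=\frac{\min\{r,\sqrt N\}}{100},\quad L=\Big\lceil\frac{q+2}{\delta_1}\Big\rceil .
$$

Since $P\le p^2$, we have $\frac14p^{-\delta/2}\sqrt N\le B\le\sqrt N$.

Let $V_1,\dots,V_q$ be independent, uniformly distributed $p\times P$ matrices with orthonormal rows, and put $V=V_1\otimes\cdots\otimes V_q$. For a unit rank-one tensor $\mathbf u$ of side $P$, let
$$U=(P/p)^{q/2}\,V\mathbf u .$$
The law of $U$ does not depend on $\mathbf u$ and meets the requirements of Lemma S.1. Apply that lemma with these $U,B,\lambda,L$. Then
$$cp^{-\delta/2}\min\{1,r/\sqrt N\}\le\epsilon\le1,$$
so the estimator has risk at most $\epsilon/60$ for large $P$.

Let $f(y)$ be the probability that $\hat\rho_{12}>\epsilon/6$ on the input $\mathcal T(\pm y)$ from (S.2), with a uniformly random sign. The functions $f$ and $\bar f$ are even and take values in $[0,1]$. Under each of $\mathbb Q_0$ and $\mathbb Q_1$, this test errs with probability at most $0.02$, counting the event that the rank exceeds $r$. Hence (S.6) gives

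$$
\mathbb E[\bar f(Z)\ell(Z)]\ge0.96/\lambda\ge N^{-1/2}.\tag{S.4}
$$

*Step 2: a function with no low-degree part.* Let $T_\theta$ be the operator in Lemma S.8(e), and let $\bar f_j$ be the Hermite component of $\bar f$ of degree $j$. Then $T_\theta\bar f=\sum_j\theta^j\bar f_j$ and
$$\bar f_2(y)=\tfrac12\,\mathbb E\big[\bar f(Z)\langle ZZ^\top-I,\ yy^\top-I\rangle\big].$$
Define

$$
h=\int T_{\sqrt x}\,\bar f\ d(\mu_1-\mu_0)(x)+L^{-2}\bar f_2 .
$$

By evenness and Lemma S.6, $h=\sum_{l>L}c_l\bar f_{2l}$, where $c_l=\int x^l\,d(\mu_1-\mu_0)\in[-1,1]$. Thus $h$ has no component of degree at most $2L$, and $\mathbb Eh(Z)^2\le1$. Moreover,

$$
\mathbb E\,T_{\sqrt x}\bar f(\sqrt BU+Z)=\mathbb E\bar f(\sqrt{Bx}\,U+Z),\qquad
\mathbb E\bar f_2(\sqrt BU+Z)=\frac B{2N}\mathbb E[\bar f(Z)(\|Z\|^2-N)].
$$

A Gaussian change of measure and the definition of $\ell$ now give $\mathbb Eh(\sqrt BU+Z)=\mathbb E[\bar f(Z)\ell(Z)]$.

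For tensors of side $P$, define
$$H(X)=\mathbb E_V\,h(VX),\qquad G=T_{1/2}(H^2).$$
The tensor $V(\beta\mathbf u/2+Z)$ has the law of $\sqrt BU+Z$. By (S.4),

$$
\mathbb EH(\beta\mathbf u/2+Z)\ge N^{-1/2}\qquad\text{for every }\mathbf u.\tag{S.5}
$$

*Step 3: the null hypothesis.* Let $V'$ be an independent copy of $V$. Given $V$ and $V'$, the vectors $VZ$ and $V'Z$ are standard Gaussian, and their cross-covariance has norm at most $\|V_1V_1'^\top\|_2$. Lemma S.8(d) gives

$$
\mathbb EG(Z)=\mathbb E[h(VZ)h(V'Z)]\le\mathbb E\|V_1V_1'^\top\|_2^{2L}.
$$

Represent $V_1'$ as $(Z'Z'^\top)^{-1/2}Z'$, with $Z'$ of size $p\times P$. Lemma S.8(c), applied to $Z'$ and to $V_1Z'^\top$, shows that $\|V_1V_1'^\top\|_2^2\le Cp/P$ with probability at least $1-4e^{-p}$. This norm never exceeds $1$. Therefore
$$\mathbb EG(Z)\le(Cp/P)^L+4e^{-p}=O(P^{-q-2}).$$
Put $\zeta=1/(Np)\ge P^{-q-1}$. By Markov's inequality, $\mathbb P\{G(Z)>\zeta/4\}\to0$.

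*Step 4: the alternative.* Fix $\mathbf u$ and let $\phi(z)=H(\beta\mathbf u/2+z)^2$. Then $G(\beta\mathbf u+Z)=T_{1/2}\phi(Z)$. Lemma S.8(e) and (S.5) give
$$\mathbb E[1/G(\beta\mathbf u+Z)]\le\big(\mathbb E\sqrt{\phi(Z)}\big)^{-2}\le N .$$
Hence $\mathbb P\{G(\beta\mathbf u+Z)\le\zeta\}\le1/p$.

*Step 5: computation.* One call of the estimator on simulated data produces a bit with mean $\bar f(y)$. From the formulas of Step 2, three calls produce an unbiased estimate $\hat h(y)$ of $h(y)$. Given $X$, draw $X'=X/2+\sqrt3Z'/2$ and compute
$$\hat h(VX')\,\hat h(V'X'),$$
using independent randomness in the two factors. This product has conditional mean $G(X)$. Its second moment is polynomial in $P$ under both hypotheses, because it is bounded by a fixed polynomial in $N$, $\|X'\|$ and the norms of standard Gaussian vectors.

By Chebyshev's inequality, an average of polynomially many such products is within $\zeta/4$ of $G(X)$ with probability tending to one. Reject the null hypothesis when this average exceeds $\zeta/2$. By Steps 3 and 4, both errors tend to zero. The expected running time is polynomial, and imposing a larger polynomial time limit changes the errors by $o(1)$. This contradicts Condition 4.2. ∎

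## S.2 Proof of Key Lemmas

The first lemma is the identity behind both lower bounds. Take $\mu_0,\mu_1$ from Lemma S.6. Let $U$ be a bounded random rank-one tensor of order $q$ and side $p$, such that $-U$ has the same law as $U$ and $\mathbb E[UU^\top]=I/N$. For $B,\lambda>0$ and $t\in[0,1]$, put

$$
\epsilon=\frac{\lambda B}{NL^2},\qquad M_t=\sum_{i=1}^k\sqrt{Bx_i}\,U_i .
$$

Here $k$ is Poisson with mean $\lambda$, the $x_i$ have law $(1-t)\mu_0+t\mu_1$, the $U_i$ are copies of $U$, and all are independent. Let $\mathbb Q_t$ be the law of $M_t+\sqrt{1+t\epsilon}\,Z$. Define

$$
\ell(z)=\int\mathbb E_U\exp\Big(\sqrt{Bx}\langle U,z\rangle-\frac{Bx}2\|U\|^2\Big)\,d(\mu_1-\mu_0)(x)+\frac{B(\|z\|^2-N)}{2NL^2}.
$$

**Lemma S.1.** For bounded measurable $f$, put $\bar f(y)=\int_0^1\mathbb Ef(y+M_t+\sqrt{t\epsilon}\,Z')\,dt$. Then

$$
\int f\,d\mathbb Q_1-\int f\,d\mathbb Q_0=\lambda\,\mathbb E[\bar f(Z)\ell(Z)].\tag{S.6}
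$$

Moreover, if $U'$ is an independent copy of $U$,

$$
\mathbb E\ell(Z)^2\le\sum_{j>2L,\ j\text{ even}}\frac{B^j}{j!}\,\mathbb E\langle U,U'\rangle^j.\tag{S.7}
$$

**Proof.** Put

$$
\chi(\xi)=\int\mathbb Ee^{i\sqrt{Bx}\langle\xi,U\rangle}\,d(\mu_1-\mu_0)(x)-\frac{B\|\xi\|^2}{2NL^2}.
$$

By the compound Poisson formula, the characteristic function of $\mathbb Q_t$ is $\hat{\mathbb Q}_t=\hat{\mathbb Q}_0e^{t\lambda\chi}$. Hence
$$\hat{\mathbb Q}_1-\hat{\mathbb Q}_0=\lambda\chi\int_0^1\hat{\mathbb Q}_t\,dt .$$
The finite signed measure with density $\ell$ relative to $\mathrm N(0,I)$ has Fourier transform $e^{-\|\xi\|^2/2}\chi(\xi)$. The law of $M_t+\sqrt{t\epsilon}Z'$ has Fourier transform $e^{\|\xi\|^2/2}\hat{\mathbb Q}_t(\xi)$. The two sides of (S.6) thus integrate $f$ against finite signed measures with the same Fourier transform, and so they are equal.

For (S.7), write $e^{\langle A,z\rangle-\|A\|^2/2}=\sum_jh_j(A;z)$, where $h_j$ is the Hermite component of degree $j$. It is homogeneous of degree $j$ in $A$, and
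$$\mathbb E[h_j(A;Z)h_j(A';Z)]=\langle A,A'\rangle^j/j! .$$
The odd components of $\ell$ vanish by the symmetry of $U$. The component of degree $2l$ of the integral is $c_lB^l\,\mathbb E_Uh_{2l}(U;z)$, where $c_l=\int x^l\,d(\mu_1-\mu_0)\in[-1,1]$. By Lemma S.6, $c_1=-L^{-2}$ and $c_l=0$ for all other $l\le L$. Since $\mathbb E_Uh_2(U;z)=(\|z\|^2-N)/(2N)$, the last term of $\ell$ cancels the component of degree two. Summing the squared norms of the remaining components gives (S.7). ∎

**Lemma S.2.** Suppose $(\hat s_v)$ has accuracy $\psi$, where $N^{-1/2}\le\psi\le C$. Let $\Lambda$ be a sufficiently large constant times $\psi+N^{-1/2}\log p$. Then Algorithm 1 satisfies $R(\hat\rho,r)\le C\psi$. Also, $\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le C\Lambda$ with probability at least $1-C/N$.

**Proof.** Put $\Sigma=c_*\Sigma_1$, $\Omega=\Sigma^{-1}$, $\omega_i=\Omega e_i$ and $W=\hat S-\Sigma$. Sparsity gives $\|\omega_i\|_1\le C$. Let $\mathcal A$ be the event that the error bound in (S.1) holds for all $v\in\mathcal V$ at $t=(q+2)\log p$. A union bound gives $\mathbb P(\mathcal A^c)\le C/N$. Integrating (S.1) gives $\mathbb E[W_{ij}^21_{\mathcal A}]\le C\psi^2$ for all $i,j$.

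On $\mathcal A$ we have $\|W\|_\infty\|\omega_i\|_1\le\Lambda$. Thus $\omega_i$ is feasible, and $\|\hat\omega_i\|_1\le\|\omega_i\|_1$. For $\Delta_i=\hat\omega_i-\omega_i$, it follows in turn that
$$\|\Sigma\Delta_i\|_\infty\le2\Lambda,\qquad\|\Delta_i\|_\infty\le C\Lambda,\qquad\|\Delta_i\|_1\le2d\|\Delta_i\|_\infty\le C\Lambda .$$
Expanding step 4 of the algorithm gives

$$
\hat\Omega_{ij}-\Omega_{ij}=-\Delta_i^\top\Sigma\Delta_j-\hat\omega_i^\top W\hat\omega_j=-\omega_i^\top W\omega_j+O(\Lambda^2).
$$

This is $O(\Lambda)$ uniformly in $i,j$. By Minkowski's inequality and $\Lambda^2\le C\psi$, its $L^2$ norm on $\mathcal A$ is at most $C\psi$.

Finally, $|\hat\rho_{ij}-\rho_{ij}|$ is at most $C$ times the largest error in $\hat\Omega_{ij},\hat\Omega_{ii},\hat\Omega_{jj}$. This follows from smoothness when those errors are small, and from $|\hat\rho_{ij}-\rho_{ij}|\le2$ otherwise. The event $\mathcal A^c$ adds at most $C/N$ to the mean squared error. ∎

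The remaining three lemmas analyze estimator (B). The first shows that the whitening matrices can be replaced by ones independent of the slice.

**Lemma S.3.** Let $K=3$, $1\le r\le cp$ and $v\in\mathcal V$. There is a pair $(\tilde S_2,\tilde S_3)$, independent of $\mathcal E[v]$, with the following properties on an event of probability at least $1-Ce^{-p}$. The matrices $\Gamma_k=\tau\tilde S_k^{-1/2}\Sigma_k\tilde S_k^{-1/2}$ satisfy

$$
\|\Gamma_k-I\|_2\le Cp^{-1/2},\qquad|\operatorname{tr}(\Gamma_k-I)|\le C\qquad(k=2,3).\tag{S.8}
$$

Moreover, $\tilde X=\tilde S_2^{-1/2}\mathcal T[v]\tilde S_3^{-1/2}$ satisfies $|\hat g-g_{\tilde X}|\le C\sqrt r/p$ on $[y_0,3y_0]$.

**Proof.** Each random bound below fails with probability at most $Ce^{-p}$.

Put $b=\Sigma_1v/s_v$ and $\mathcal E'=\mathcal E-b\otimes\mathcal E[v]$. The tensor $\mathcal E'$ is uncorrelated with $\mathcal E[v]$, hence independent of it. It is tensor normal with first factor $\Sigma_1'=\Sigma_1-s_vbb^\top$, whose trace is $p\tau-O(1)$. Define $\tilde S_k=p^{-2}\mathcal E'_{(k)}\mathcal E_{(k)}'^\top$. We treat $k=2$; the case $k=3$ is the same.

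For a standard Gaussian $p\times p^2$ matrix $Z$,
$$\Sigma_2^{-1/2}\tilde S_2\Sigma_2^{-1/2}=p^{-2}Z(\Sigma_3\otimes\Sigma_1')Z^\top=:\tau(I+\Xi).$$
Lemma S.8(b) and (c) give $|\operatorname{tr}\Xi|\le C$ and $\|\Xi\|_2\le Cp^{-1/2}$. The matrix $\Gamma_2$ has the same eigenvalues as $(I+\Xi)^{-1}$, and $\|\Xi\|_F\le C$. This proves (S.8).

Next we show that

$$
\|\hat S_2-\tilde S_2\|_F\le C\sqrt{r/p}.\tag{S.9}
$$

The tensor $\mathcal D=\hat{\mathcal M}-\mathcal M$ is a limit of tensors of rank at most $2r$, and $\|\mathcal D\|_F^2\le2\langle\mathcal E,\mathcal D\rangle$. Lemma S.7 gives $\|\mathcal D\|_F\le C\sqrt{rp}$. Since $\|\mathcal E_{(2)}\|_2\le Cp$,
$$\|p^2\hat S_2-\mathcal E_{(2)}\mathcal E_{(2)}^\top\|_F\le2\|\mathcal E_{(2)}\|_2\|\mathcal D\|_F+\|\mathcal D\|_F^2\le Cp\sqrt{rp}.$$
Also,
$$\mathcal E_{(2)}\mathcal E_{(2)}^\top-p^2\tilde S_2=\|b\|^2\,\mathcal E[v]\mathcal E[v]^\top+\mathcal E[v]\mathcal E'[b]^\top+\mathcal E'[b]\mathcal E[v]^\top .$$
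The slices $\mathcal E[v]$ and $\mathcal E'[b]$ have spectral norm at most $C\sqrt p$, so the right side has Frobenius norm at most $Cp^{3/2}$. This proves (S.9). Because $r\le cp$, every matrix on the segment from $\hat S_k$ to $\tilde S_k$ has eigenvalues in $[1/C,C]$.

For $X=S_2^{-1/2}\mathcal T[v]S_3^{-1/2}$ we can write
$$g_X(y)=\frac yp\operatorname{tr}(S_2Q),\qquad Q=\big(y^2S_2+\mathcal T[v]S_3^{-1}\mathcal T[v]^\top/p\big)^{-1}.$$
Along the segments $\|Q\|_2\le C$, whatever the size of the mean. The gradient of $g_X(y)$ in $S_2$ is $(y/p)(Q-y^2QS_2Q)$, which has Frobenius norm at most $Cp^{-1/2}$. By (S.9), replacing $\hat S_2$ with $\tilde S_2$ changes $g_X(y)$ by at most $C\sqrt r/p$. Since $g_X=g_{X^\top}$, the same holds for the third mode. ∎

**Lemma S.4.** Let $X=A+\sqrt s\,\Gamma_2^{1/2}Z\Gamma_3^{1/2}$ be $p\times p$. Assume that $A,\Gamma_2,\Gamma_3$ are nonrandom, $\operatorname{rank}A\le r$, $0\le s\le y_0^2/2$, and (S.8) holds. For $t\ge1$, with probability at least $1-2e^{-t}$,
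$$\sup_{y_0\le y\le3y_0}\big|g_X(y)-g_A\big(y+sg_X(y)\big)\big|\le C(\sqrt r+\sqrt t)/p .$$

**Proof.** Define
$$J(X)=\frac1{\sqrt p}\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad G=(yI+J(X))^{-1}.$$
Because $J(X)$ is antisymmetric, $\|(yI+D+J(X))^{-1}\|_2\le1/y$ for every positive semidefinite $D$. The diagonal blocks $G_{11},G_{22}$ are positive semidefinite, and each has trace $pg_X(y)$. The resolvent identity shows that $p^{-1}\operatorname{tr}(QG)$ is a $C/p$-Lipschitz function of $Z$ whenever $\|Q\|_2\le C$. Its standard deviation is therefore at most $C/p$.

*An equation for the mean.* Let $W=J(X-A)$, and let $W'$ be an independent copy. Gaussian integration by parts gives $\mathbb E[WG]=-\mathbb E[W'GW'G]$. Direct computation gives

$$
-\mathbb E_{W'}[W'GW']=\frac sp\begin{pmatrix}\operatorname{tr}(\Gamma_3G_{22})\,\Gamma_2&-\Gamma_2G_{21}^\top\Gamma_3\\-\Gamma_3G_{12}^\top\Gamma_2&\operatorname{tr}(\Gamma_2G_{11})\,\Gamma_3\end{pmatrix}.
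$$

Put
$$\alpha=p^{-1}\mathbb E\operatorname{tr}(\Gamma_3G_{22}),\qquad\alpha'=p^{-1}\mathbb E\operatorname{tr}(\Gamma_2G_{11}),\qquad D=s\operatorname{diag}(\alpha\Gamma_2,\alpha'\Gamma_3).$$
The off-diagonal blocks and the fluctuations of the normalized traces each contribute $O(1/p)$. Thus $\|\mathbb E[WG]-D\,\mathbb EG\|_2\le C/p$. Taking expectations in $(yI+J(A)+W)G=I$ yields

$$
\|\mathbb EG-R\|_2\le C/p,\qquad R=(yI+D+J(A))^{-1}.\tag{S.10}
$$

*Removing $\Gamma_2$ and $\Gamma_3$.* Put $\bar g=\mathbb Eg_X(y)$ and $R_*=((y+s\bar g)I+J(A))^{-1}$. Call a matrix *flat* if it has spectral norm $O(1)$ and lies within Frobenius distance $O(\sqrt r)$ of some $\operatorname{diag}(b_1I,b_2I)$ with $b_1,b_2=O(1)$.

Both $R$ and $R_*$ are flat. Indeed, deleting $J(A)$ changes either inverse by a matrix of rank at most $2r$ and bounded norm. Replacing $\Gamma_2,\Gamma_3$ by $I$ then changes it by $O(1)$ in Frobenius norm. The product $RR_*$ is flat as well.

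Let $\Delta$ be $\operatorname{diag}(\Gamma_2-I,0)$ or $\operatorname{diag}(0,\Gamma_3-I)$. By (S.8), $\|\Delta\|_F\le C$ and $|\operatorname{tr}\Delta|\le C$. Hence $|\operatorname{tr}(\Delta Q)|\le C\sqrt r$ for every flat $Q$. Taking $Q=R$ and using (S.10) gives
$$|\alpha-\bar g|+|\alpha'-\bar g|\le C\sqrt r/p .$$
Taking $Q=RR_*$ then gives
$$|\operatorname{tr}(R_*-R)|=|\operatorname{tr}\{(D-s\bar gI)RR_*\}|\le C\sqrt r .$$
Since $\operatorname{tr}R_*=2p\,g_A(y+s\bar g)$ and $\operatorname{tr}\mathbb EG=2p\bar g$, we obtain
$$|\bar g-g_A(y+s\bar g)|\le C\sqrt r/p .$$

*Uniform concentration.* The derivative $g_X'(y)=-\operatorname{tr}(G^2)/(2p)$ is also $C/p$-Lipschitz in $Z$. Bound $\sup_y|g_X(y)-\mathbb Eg_X(y)|$ by the deviation at $y_0$ plus the integral of $|g_X'-\mathbb Eg_X'|$. This shows that the supremum has expectation at most $C/p$. The supremum is itself $C/p$-Lipschitz in $Z$, so by Lemma S.8(a) it is at most $C\sqrt t/p$ with probability at least $1-2e^{-t}$. The claim follows because $|g_A'|\le y_0^{-2}$ on $[y_0,\infty)$. ∎

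The last key lemma is deterministic. It is the source of the squared logarithm.

**Lemma S.5.** Let $\gamma=r/p\le1/8$ and $\eta>0$. Let $g$ be continuous on $[y_0,3y_0]$, with $0\le g(y)\le1/y$. Suppose that two pairs $(s,A)$ and $(s',A')$, with $s,s'\in[0,y_0^2/2]$ and ranks at most $r$, both satisfy
$$|g(y)-g_A(y+sg(y))|\le\eta\qquad(y_0\le y\le3y_0).$$
Then
$$|s-s'|\le C\eta+\frac{C\gamma}{\log^2(e+\gamma/\eta)} .$$

**Proof.** We may assume $\epsilon=s'-s>0$. Each term of $g_A$ has the form
$$\frac w{w^2+\sigma^2}=\frac12\Big(\frac1{w+i\sigma}+\frac1{w-i\sigma}\Big).$$
On $\operatorname{Re}w>0$ this has positive real part, modulus at most $1/\operatorname{Re}w$, and derivative of modulus at most $(\operatorname{Re}w)^{-2}$. Hence
$$\Psi(w)=g_A(w)-g_{A'}\big(w+\epsilon g_A(w)\big)$$
is analytic there. The sums $g_A$ and $g_{A'}$ differ in at most $r$ terms, so

$$
|\Psi(w)|\le\frac{2\gamma}{\operatorname{Re}w}+\frac\epsilon{(\operatorname{Re}w)^3}.\tag{S.11}
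$$

*$\Psi$ is small on an interval.* The continuous map $y\mapsto w=y+sg(y)$ takes every value in $[2y_0,3y_0]$. At such a point, both $g_A(w)$ and $g_{A'}(w+\epsilon g(y))$ are within $\eta$ of $g(y)$. Replacing $g(y)$ by $g_A(w)$ inside $g_{A'}$ costs at most $\epsilon\eta/w^2\le\eta$. Thus $|\Psi|\le3\eta$ on $[2y_0,3y_0]$.

*$\Psi$ is large at one point.* Put
$$\bar\gamma=\max\{\gamma,\ \epsilon/(4y_0^2)\}\le1/8,\qquad x=\sqrt{\epsilon/(4\bar\gamma)}\le y_0 .$$
By (S.11), $|\Psi|\le36\bar\gamma/x$ on $\operatorname{Re}w\ge x/2$. The zero singular values of $A$ give $xg_A(x)\ge1-\bar\gamma\ge7/8$. Since $g_{A'}(z)\le1/z$ for $z>0$,
$$x\,g_{A'}\big(x+\epsilon g_A(x)\big)\le\frac1{1+7\bar\gamma/2}\le1-2\bar\gamma .$$
Therefore $\Psi(x)\ge\bar\gamma/x$.

*Comparison.* The function $F(z)=x\Psi(z+x/2)/(36\bar\gamma)$ is analytic and bounded by $1$ on $\operatorname{Re}z>0$. It satisfies $|F(x/2)|\ge1/36$. On $I_0=[2y_0,5y_0/2]$ it satisfies $|F|\le\theta$, where $\theta=y_0\eta/(12\bar\gamma)$.

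Let $\omega$ be the harmonic measure of $I_0$ in the right half-plane slit along $I_0$. The maximum principle for $\log|F|$ gives $\log|F(z)|\le\omega(z)\log\theta$. Harnack's inequality in the disc $|z-y_0|<y_0$ gives
$$\omega(x/2)\ge\frac{x}{4y_0}\,\omega(y_0)\ge cx .$$
Hence $x\log(1/\theta)\le C$ whenever $\theta<1$.

Fix a large constant $C_1$. If $\bar\gamma\le C_1\eta$, then $\epsilon\le4y_0^2\bar\gamma\le C\eta$. Otherwise $x\le C/\log(e+\bar\gamma/\eta)<y_0$. This forces $\bar\gamma=\gamma$, and then
$$\epsilon=4\gamma x^2\le C\gamma/\log^2(e+\gamma/\eta).\qquad∎$$

## S.3 Auxiliary Lemmas

**Lemma S.6.** For each integer $L\ge1$ there are explicit, finitely supported probability measures $\mu_0,\mu_1$ on $[0,1]$ such that
$$\int Q\,d(\mu_0-\mu_1)=Q'(0)/L^2$$
for every polynomial $Q$ of degree at most $L$.

**Proof.** Take the nodes $x_k=\{1-\cos(k\pi/L)\}/2$ for $0\le k\le L$. Let $w_k$ be the derivative at $0$ of the $k$th Lagrange basis polynomial. Then $Q'(0)=\sum_kw_kQ(x_k)$, and in particular $\sum_kw_k=0$. The product formula for the basis shows that $w_k$ has sign $(-1)^{k-1}$.

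The polynomial $Q(x)=-\cos\{L\arccos(1-2x)\}$ takes the value $(-1)^{k-1}$ at $x_k$, and $Q'(0)=2L^2$. Hence $\sum_k|w_k|=2L^2$. Let $\mu_0$ and $\mu_1$ be the positive and negative parts of $L^{-2}\sum_kw_k\delta_{x_k}$. ∎

**Lemma S.7.** Let $E$ be a centered Gaussian tensor of order $m\le K$ and side $p$, whose covariance has spectral norm at most $C$. With probability at least $1-e^{-p}$,
$$\sup\{\langle E,A\rangle:\|A\|_F=1,\ \operatorname{rank}A\le2r\}\le C\sqrt{rp}.$$

**Proof.** The tensors of rank at most $2r$ form the image of a polynomial map of degree $m$ in $n=2rmp$ variables. Suppose that $J\ge2$ unit tensors in this image are pairwise at distance at least $\varepsilon\in(0,2]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, there are
$$k=\max\{n,\ \lceil2\pi\varepsilon^{-1}\log J\rceil\}$$
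hyperplanes that assign distinct sign vectors in $\{\pm1\}^k$ to the $J$ tensors.

Warren's (1968) theorem states that $k\ge n$ real polynomials of degree at most $m$ in $n$ variables realize at most $(4emk/n)^n$ such sign vectors. Thus $x=n^{-1}\log J$ satisfies
$$e^x\le C(1+x)/\varepsilon\le2Ce^{x/2}/\varepsilon .$$
It follows that $\log J\le2n\log(2C/\varepsilon)$. Dudley's entropy integral bounds the expected supremum by $C\sqrt n$. Lemma S.8(a) completes the proof. ∎

The last lemma records known Gaussian inequalities. Parts (a)–(c) are Gaussian concentration, Bernstein's inequality, and its standard consequence by a net argument (Vershynin, 2018). Part (d) is the norm bound for second quantization (Janson, 1997, Chapter 4). Part (e) is the reverse hypercontractive inequality of Borell (1982), with exponents $1/2$ and $-1$.

**Lemma S.8.**

(a) If $F$ is $\sigma$-Lipschitz, then $\operatorname{Var}F(Z)\le\sigma^2$ and $\mathbb P\{|F(Z)-\mathbb EF(Z)|>\sigma\sqrt{2t}\}\le2e^{-t}$.

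(b) Let $Z\in\mathbb R^b$, $0\preceq\Gamma\preceq CI$ and $0<t\le b$. Then $|Z^\top\Gamma Z-\operatorname{tr}\Gamma|\le C\sqrt{bt}$ with probability at least $1-2e^{-t}$.

(c) Let $Z$ be $a\times b$ with $a\le b$, and let $0\preceq\Gamma\preceq CI$. Then $\|Z\Gamma Z^\top-(\operatorname{tr}\Gamma)I\|_2\le C\sqrt{ab}$ with probability at least $1-2e^{-a}$.

(d) Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $Q$. If $h\in L^2$ has no Hermite component of degree below $j$, then $|\mathbb E[h(Y)h(Y')]|\le\|Q\|_2^j\,\mathbb Eh(Y)^2$.

(e) Define $T_\theta\phi(y)=\mathbb E\phi(\theta y+\sqrt{1-\theta^2}\,Z')$ for $0\le\theta\le1$. Every measurable $\phi\ge0$ satisfies $\mathbb E[1/T_{1/2}\phi(Z)]\le\big(\mathbb E\sqrt{\phi(Z)}\big)^{-2}$.
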